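# Preferences in Abstract Argumentation: Tight Bounds in the Number of Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the cost of verifying claim-sets in preference-based argumentation depends on the number $k$ of distinct claims. Bernreiter, Dvořák, Rapberger and Woltran showed that deleting attacks on stronger arguments makes verification as hard as in unrestricted claim-augmented frameworks, even for transitive preferences. We show that, in terms of $k$, transitivity is decisive. Without it, the admissibility-based semantics are fully hard with four claims. With it, the maximum number of preferred extensions is exactly $k!$, and these semantics become fixed-parameter tractable. We classify all eight semantics under all four of their preference reductions. The exponents of our fixed-parameter algorithms are optimal under the Strong Exponential Time Hypothesis or, in one case, its $\forall\exists$-version. For arbitrary asymmetric preferences, the classification extends to all 64 local reductions.

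## 1 Introduction

Many arguments can share one conclusion. Claim-augmented argumentation frameworks (CAFs) [Dvořák and Woltran, 2020] record this by attaching a claim to each argument of an abstract framework [Dung, 1995]. A CAF is *well-formed* if the claim of an argument determines which arguments it attacks. Well-formedness lowers the complexity of *verification*, the problem of deciding whether a set of claims is the claim-set of an extension. It also yields algorithms that are exponential only in the number $k$ of claims [Dvořák and Woltran, 2020; Dvořák et al., 2023].

Preferences between arguments can destroy well-formedness. Bernreiter et al. [2022, 2024] studied this effect for four reductions that turn attacks and preferences into defeats [Amgoud and Cayrol, 2002; Amgoud and Vesic, 2014; Kaci et al., 2018]. They classified verification for eight semantics (Table 1). For Reductions 2–4 they also enumerate claim-sets in time $4^k\cdot\mathit{poly}(n)$, where $n$ is the number of arguments, except for complete semantics under Reductions 2 and 4.

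Reduction 1 deletes attacks on stronger arguments, as in ASPIC+ [Modgil and Prakken, 2013]. Here they proved that verification is as hard as for general CAFs, whether or not preferences are transitive. Their hardness proofs need unboundedly many claims, and a small example suggests that transitivity matters when claims are few.

**Example 1.** Take $m\ge 2$ cycles $a_j\to b_j\to c_j\to d_j\to a_j$, where arguments with the same letter have the same claim. Well-formedness forces attacks between the cycles, for instance from $a_1$ to $b_2$. Reduction 1 can delete all of these, which leaves $2^m$ stable extensions on four claims. However, this requires $a_1\succ d_2\succ c_1\succ b_2\succ a_1$. We shall see that transitive preferences never give more than 24 stable extensions on four claims.

Our contributions are the following.

- We prove that, under Reduction 1 with transitive preferences, there are at most $k!$ preferred and at most $(2k)!$ complete extensions. The first bound is attained for every $k$.
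- We give fixed-parameter algorithms for all five admissibility-based semantics in this setting. We also cover complete semantics under Reductions 2 and 4, and improve the enumeration of their preferred claim-sets from $4^k$ to $2^k$.
- We prove matching lower bounds for verification (Table 2). Under Reduction 1, every remaining case is either fully hard with at most six claims or W[1]-complete. The exponents in the fixed-parameter cases are optimal under SETH or, in one case, $\forall\exists$-SETH.
- For arbitrary asymmetric preferences, we extend both tables from four reductions to all 64 local ones.

To our knowledge, no fixed-parameter algorithm in $k$ was previously known for Reduction 1.

## 2 Preliminaries

An *argumentation framework* (AF) is a finite directed graph $(A,R)$ of arguments and attacks. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$. The *range* of $E$ is $E\cup E^+$, and $E$ *defends* $b$ if all attackers of $b$ lie in $E^+$.

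**Definition 1.** A set $E$ is *conflict-free* ($\mathit{cf}$) if $E\cap E^+=\emptyset$. A conflict-free set is *admissible* ($\mathit{adm}$) if it defends its members, *complete* ($\mathit{com}$) if it defends exactly its members, and *stable* ($\mathit{stb}$) if its range is $A$. The *naive* and *preferred* ($\mathit{prf}$) extensions are the $\subseteq$-maximal conflict-free and admissible sets, respectively. The *stage* ($\mathit{stg}$) and *semi-stable* ($\mathit{sem}$) extensions are those with $\subseteq$-maximal range.

Stable extensions are semi-stable, semi-stable ones are preferred, and preferred ones are complete. Stage extensions are naive. Complete extensions are the in-sets of *complete labellings*. These label each argument in, out or undec, such that an argument is in iff all its attackers are out, and out iff some attacker is in [Baroni et al., 2018].

**Definition 2.** A *CAF* $(A,R,\mathit{cl})$ is an AF with a function $\mathit{cl}$ from arguments to claims. Its $\sigma$-*claim-sets* are the sets $\mathit{cl}(E)$ for $\sigma$-extensions $E$. It is *well-formed* if arguments with equal claims have equal sets of targets. A *PCAF* $F=(A,R,\mathit{cl},\succ)$ is a well-formed CAF with an asymmetric relation $\succ$ on $A$. We call $F$ *transitive* if $\succ$ is.

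We write $n=|A|$, $K=\mathit{cl}(A)$ and $k=|K|$. Let $\mathit{att}(b)$ be the set of claims of the attackers of $b$, and let $\mathit{att}(E)=\bigcup_{b\in E}\mathit{att}(b)$. Well-formedness means that $(a,b)\in R$ iff $\mathit{cl}(a)\in\mathit{att}(b)$.

A pair with $b\succ a$ is in one of four *states*: *none* (no attack), *up* (only $a$ attacks $b$), *down* (only $b$ attacks $a$), or *both*.

**Definition 3.** The CAF $\mathcal R_i(F)$ arises from a PCAF $F$ by changing state *both* to *down*, and changing state *up* to *none*, *down*, *up*, *both* for $i=1,2,3,4$, respectively. Nothing else changes.

The attacks of $\mathcal R_i(F)$ are called *defeats*. Extensions, ranges and $E^+$ refer to defeats, whereas $\mathit{att}$ refers to $R$. Reductions 2–4 *preserve conflicts*: two arguments are joined by a defeat iff they are joined by an attack.

Given a PCAF $F$ and $C\subseteq K$, the problem $\mathit{Ver}_{\sigma,i}$ asks whether $C$ is a $\sigma$-claim-set of $\mathcal R_i(F)$. Table 1 shows its known complexity. The upper bounds in the first column hold for all CAFs.

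| $\sigma$ | $i=1$ | $i\in\{2,4\}$ | $i=3$ |
|---|---|---|---|
| cf, naive, adm, stb | NP-c | in P | in P |
| com | NP-c | NP-c | in P |
| prf, sem, stg | $\Sigma_2^P$-c | coNP-c | coNP-c |

*Table 1: Complexity of $\mathit{Ver}_{\sigma,i}$, with or without transitivity [Bernreiter et al., 2022].*

For a CAF $G$, let $\mathit{wfp}(G)$ consist of the pairs $(a,b)$ such that $a$ does not attack $b$, but another argument with claim $\mathit{cl}(a)$ does. Paths are always non-empty.

**Lemma 1** ([Bernreiter et al., 2022, Proposition 5 and its proof]). *Suppose that $\mathit{wfp}(G)$ is acyclic and contains no path from $a$ to $b$ for any attack $(a,b)$ of $G$. Add $\mathit{wfp}(G)$ to the attacks, and let $b\succ a$ iff $\mathit{wfp}(G)$ has a path from $a$ to $b$. The result is a transitive PCAF $F$ with $\mathcal R_1(F)=G$.*

To *pad* a claim means to add an isolated argument with that claim. This preserves the hypothesis of Lemma 1, since the new argument attacks nothing and no pair of $\mathit{wfp}$ ends in it.

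We write $O^*(f(k))$ for $f(k)\,n^{O(1)}$. For W[1] and the Exponential Time Hypothesis (ETH), see [Cygan et al., 2015]. We use two further hypotheses.

- **SETH** [Impagliazzo and Paturi, 2001]: for each $\varepsilon>0$ there is $q$ such that satisfiability of $q$-CNFs with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.
- **$\forall\exists$-SETH** [Bringmann and Chaudhury, 2019; Abboud et al., 2020], of which we need only the balanced case: for each $\varepsilon>0$ there is $q$ such that formulas $\forall Y\exists Z\,\varphi$, with $\varphi$ a $q$-CNF and $|Y|=|Z|=N$, cannot be decided in time $O(2^{(2-\varepsilon)N})$.

## 3 Number of Extensions

We cover all conflict-free sets by a small number of *acyclic* sets, that is, sets containing no cycle or loop of defeats. The fixed-point iteration that Bernreiter et al. apply to conflict-free sets also works for acyclic ones.

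**Lemma 2.** *Every acyclic set $B$ has a greatest admissible subset $\mathit{core}(B)$, which can be computed in polynomial time.*

*Proof.* Starting from $B$, repeatedly remove the arguments that the current set does not defend. No member of an admissible subset of $B$ is ever removed, and the final set $S$ defends its members. Suppose that $a\in S$ defeats a member of $S$. Then some $a'\in S$ defeats $a$, some $a''\in S$ defeats $a'$, and so on. This yields a cycle in $B$. Hence $S$ is conflict-free. ∎

**Definition 4.** For Reduction 1, an *index* is a linear order $\pi$ of $K$, and
$$B_\pi=\{b\in A\mid \text{every claim in } \mathit{att}(b) \text{ strictly precedes } \mathit{cl}(b) \text{ in } \pi\}.$$
Two orders are *adjacent* if they differ by swapping consecutive claims. For Reductions 2–4, an index is a set $C\subseteq K$, and
$$B_C=\{b\in A\mid \mathit{cl}(b)\in C,\ \mathit{att}(b)\cap C=\emptyset\}.$$
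Two sets are adjacent if they differ in one claim.

The sets $B_C$ come from [Dvořák and Woltran, 2020; Bernreiter et al., 2022]. The sets $B_\pi$ take their place under Reduction 1.

**Lemma 3.** *Let $F$ be a PCAF, transitive if $i=1$, and let $E$ be conflict-free in $\mathcal R_i(F)$.*

1. *Every $B_x$ is acyclic.*
2. *The set $I(E)=\{x\mid E\subseteq B_x\}$ is non-empty and connected under adjacency.*
3. *For $i=1$, every order of $K\setminus\mathit{cl}(E)$ is an initial segment of some $\pi\in I(E)$.*

*Proof.* For $i\ne1$, conflicts are preserved. So $B_C$ is conflict-free, and $I(E)$ is the non-empty interval $\{C\mid \mathit{cl}(E)\subseteq C\subseteq K\setminus\mathit{att}(E)\}$.

Let $i=1$. Defeats are attacks, and claims strictly increase along attacks inside $B_\pi$. Thus $B_\pi$ is acyclic.

Put $\mathit{rk}(a)=1+|\{a'\mid a\succ a'\}|$. By transitivity and asymmetry, $b\succ a$ implies $\mathit{rk}(b)>\mathit{rk}(a)$. Let $\rho(\alpha)$ be the largest rank of an argument in $E$ with claim $\alpha$, or $0$ if there is none.

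Consider $b\in E$ and $\alpha\in\mathit{att}(b)$. By well-formedness, *every* $a\in E$ with claim $\alpha$ attacks $b$. All these attacks are deleted, so $b\succ a$ for each such $a$. Therefore
$$\rho(\alpha)<\mathit{rk}(b)\le\rho(\mathit{cl}(b)).$$
Any order of $K$ by non-decreasing $\rho$ thus belongs to $I(E)$. This proves non-emptiness and item 3.

Finally, distinct $\pi,\pi'\in I(E)$ disagree on some pair that is consecutive in $\pi$. Swapping this pair keeps every comparison on which the two orders agree. The new order is therefore in $I(E)$, and it is closer to $\pi'$. ∎

**Proposition 1.** *Under Reduction 1, a transitive PCAF has at most $k!$ preferred extensions. For every $k\ge1$, some transitive PCAF with $k$ claims has $k!$ stable extensions.*

*Proof.* A preferred extension lies in some $B_\pi$, and so equals $\mathit{core}(B_\pi)$.

For the lower bound, take an argument $a_{T,v}$ with claim $v$ for all $v\in T\subseteq K$. Let $\mathit{att}(a_{T,v})=K\setminus T$, and let $a_{T,v}\succ a_{T',v'}$ iff $|T|<|T'|$. For a chain $T_1\subset\dots\subset T_k$ with $|T_j|=j$, let $E$ consist of all $a_{T_j,v}$.

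If $a_{T_j,v}$ attacks $a_{T_l,u}$, then $v\notin T_l$. So $l<j$, and the attack is deleted. If $|T|=j$ and $T\ne T_j$, then $a_{T,u}$ is defeated by $a_{T_j,v}$ for any $v\in T_j\setminus T$. Hence $E$ is stable, and the $k!$ chains give distinct extensions. ∎

Complete extensions need not be maximal, so they require another argument. For Reduction 1 we double the framework, as in the translation of partial stable models into stable models [Janhunen et al., 2006].

**Proposition 2.** *Under Reduction 1, a transitive PCAF has at most $(2k)!$ complete extensions. Under Reductions 2–4, any PCAF has at most $3^k$, of which at most $2^{k-|C|}$ have a given claim-set $C$. In each case the extensions can be listed within the stated bound times a polynomial in $n$.*

*Proof.* For Reduction 1, define a PCAF on $A\times\{0,1\}$ as follows. The claim of $(a,j)$ is $(\mathit{cl}(a),j)$. The argument $(a,j)$ attacks $(b,1-j)$ iff $(a,b)\in R$, and $(a,j)\succ(b,j')$ iff $a\succ b$. This PCAF is transitive and has $2k$ claims. In it, $(a,j)$ defeats $(b,1-j)$ iff $a$ defeats $b$.

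For a complete extension $E$, let $S=(E\times\{0\})\cup((A\setminus E^+)\times\{1\})$. Then $S$ leaves $(b,1)$ undefeated iff $b\notin E^+$. It leaves $(b,0)$ undefeated iff $E$ defends $b$, that is, iff $b\in E$. So $S$ is stable, and is one of the $(2k)!$ cores. We compute these cores, restrict them to $A\times\{0\}$, and test completeness.

For Reductions 2–4, let $E$ be complete. The sets $C=\mathit{cl}(E)$ and $D=\mathit{att}(E)$ are disjoint. An admissible set defeats exactly the arguments in conflict with it. As conflicts are preserved,
$$E^+=\{y\mid \mathit{att}(y)\cap C\ne\emptyset\}\cup\{y\mid \mathit{cl}(y)\in D\}.\tag{1}$$
Since $E$ consists of the arguments whose defeaters all lie in $E^+$, it can be computed from $(C,D)$. We try all disjoint pairs and test the results. ∎

## 4 Computational Complexity

We begin with upper bounds. Comparing all pairs of cores would square the running time for preferred semantics. The connectivity in Lemma 3 avoids this.

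**Proposition 3.**

1. *For transitive PCAFs under Reduction 1, all $\sigma$-claim-sets can be listed in time $O^*(k!)$ for $\sigma\in\{\mathit{adm},\mathit{stb},\mathit{prf}\}$, in time $O^*((k!)^2)$ for $\mathit{sem}$, and in time $O^*((2k)!)$ for $\mathit{com}$.*
2. *For all PCAFs under Reductions 2–4, the preferred claim-sets can be listed in time $O^*(2^k)$. Moreover, $\mathit{Ver}_{\sigma,i}$ can be solved in time $O^*(2^k)$ for $\sigma\in\{\mathit{com},\mathit{prf},\mathit{sem},\mathit{stg}\}$.*

*Proof.* Proposition 2 covers complete semantics. By Lemmas 2 and 3, the preferred extensions are the maximal cores. We claim that a core $E$ is not maximal iff there are adjacent indices $x,y$ with
$$E=\mathit{core}(B_x)\subsetneq\mathit{core}(B_y).$$
Indeed, suppose $E\subsetneq\mathit{core}(B_z)$. Walk inside $I(E)$ from an index with core $E$ to $z$. Every core on this walk contains $E$, so the first change of core gives $x$ and $y$. The converse is immediate.

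Each index has at most $k$ neighbours. We therefore compute all cores, group equal ones by sorting, and discard each group in which some index has a neighbour with a strictly larger core. This lists the preferred extensions. The stable ones are found by inspection, and the semi-stable ones by comparing ranges pairwise.

Under Reduction 1, a set $C$ is an admissible claim-set iff $\mathit{core}(B_\pi\cap\mathit{cl}^{-1}(C))$ has claim-set $C$ for some $\pi$. By Lemma 3(3), it suffices to try $|C|!$ orders, and $\sum_{C\subseteq K}|C|!\le 3\,k!$.

Under Reductions 2–4, the only possible semi-stable extension with claim-set $C$ is $\mathit{core}(B_C)$, and the only possible stage extension is $B_C$. We check the claim-set of this candidate and compare its range with those of the $2^k$ sets of the same kind. ∎

**Remark.** Consider transitive PCAFs under Reduction 1. A stable, preferred or semi-stable extension with claim-set $C$ is one of the $|C|!$ cores used above. So for bounded $|C|$, and any $k$, verification is in P for $\mathit{adm}$ and $\mathit{stb}$, and in coNP for $\mathit{prf}$ and $\mathit{sem}$.

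Next we show that transitivity cannot be dropped.

**Proposition 4.** *For PCAFs with four claims and arbitrary asymmetric preferences, $\mathit{Ver}_{\sigma,1}$ is NP-complete for $\sigma\in\{\mathit{adm},\mathit{com},\mathit{stb}\}$ and $\Sigma_2^P$-complete for $\sigma\in\{\mathit{prf},\mathit{sem}\}$.*

*Proof.* Let $t$ be an argument of an AF $(V,Q)$. Deciding whether some $\sigma$-extension contains $t$ is NP-hard for the first three semantics. Deciding whether some $\sigma$-extension omits $t$ is $\Sigma_2^P$-hard for the other two [Dvořák and Dunne, 2018].

Take arguments $v^j$ with claim $j$, for $v\in V$ and $j\in\{0,1,2\}$, and an argument $t^*$ with claim $3$. The intended defeats are $v^0\to v^1\to v^2$, $t^1\to t^*$, and $v^2\to u^0$ for $(v,u)\in Q$. Pad the claims $0,1,2$.

Let each claim $j\le2$ attack all arguments with claim $j+1\bmod 3$, and let claim $1$ also attack $t^*$. Put $b\succ a$ for each attack $(a,b)$ that is not an intended defeat. There are no loops or mutual attacks, so $\succ$ is asymmetric.

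In a complete labelling, $v^2$ has the label of $v^0$, and $v^1$ has this label with in and out exchanged. Also, $t^*$ has the label of $t^0$. This gives a bijection with the complete labellings of $(V,Q)$. It preserves and reflects inclusion of undec-sets. The same holds for in-sets, because $E\subseteq E'$ implies $E^+\subseteq E'^+$. Hence it matches the stable, preferred and semi-stable extensions.

Thus $\{0,1,2,3\}$ is a claim-set iff some extension contains $t$. For $\mathit{adm}$, we use here that admissible sets extend to complete ones. For $\mathit{prf}$ and $\mathit{sem}$, the set $\{0,1,2\}$ is a claim-set iff some extension omits $t$. ∎

For the three semantics that do not require defence, transitivity does not help. Full proofs of the remaining propositions are in Appendix A.

**Proposition 5.** *The following hold both for arbitrary and for transitive PCAFs.*

1. *$\mathit{Ver}_{\mathit{cf},1}$ is W[1]-complete with parameter $k$. It is solvable in time $n^{k+O(1)}$ but, under ETH, not in time $f(k)\,n^{o(k)}$ for any computable $f$.*
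2. *$\mathit{Ver}_{\mathit{naive},1}$ is NP-complete with three claims.*
3. *$\mathit{Ver}_{\mathit{stg},1}$ is $\Sigma_2^P$-complete with six claims.*

It remains to show that our running times are optimal. We first treat Reductions 2–4.

**Proposition 6.** *Assume SETH and let $\varepsilon>0$. Even for transitive PCAFs, $\mathit{Ver}_{\sigma,i}$ cannot be solved in time $O^*(2^{(1-\varepsilon)k})$ if $\sigma\in\{\mathit{prf},\mathit{sem},\mathit{stg}\}$ and $i\in\{2,3,4\}$, or if $\sigma=\mathit{com}$ and $i\in\{2,4\}$.*

Under Reduction 1, both the factorial and its square are needed.

**Proposition 7.** *Let $\varepsilon>0$. For transitive PCAFs, $\mathit{Ver}_{\sigma,1}$ cannot be solved in time*

1. *$O^*((k!)^{1-\varepsilon})$ for $\sigma\in\{\mathit{adm},\mathit{stb},\mathit{prf},\mathit{sem}\}$, assuming SETH;*
2. *$O^*((k!)^{2-\varepsilon})$ for $\sigma=\mathit{com}$, assuming SETH;*
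3. *$O^*((k!)^{2-\varepsilon})$ for $\sigma=\mathit{sem}$, assuming $\forall\exists$-SETH.*

*Proof sketch.* With $2^{O(m)}$ arguments, an extension can choose orders of two groups of $m$ claims. These orders encode about $2m\log_2 m$ Boolean variables, and a constant number of further claims suffices to evaluate a CNF on them. Under complete semantics a group can be ordered twice, once by accepted and once by undecided arguments. This doubles the exponent. Under semi-stable semantics, the same claims encode both the universal and the existential variables. ∎

Since $(2k)!\le4^k(k!)^2=(k!)^{2+o(1)}$, Propositions 3–7 and the polynomial entries of Table 1 give the following classification.

**Theorem 1.** *The complexity of $\mathit{Ver}_{\sigma,i}$ is as shown in Table 2. An entry $f(k)$ means that the problem is solvable in time $O^*(f(k))$ and, assuming SETH, not in time $O^*(f(k)^{1-\varepsilon})$ for any $\varepsilon>0$. For the entry marked †, the lower bound assumes $\forall\exists$-SETH.*

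| $\sigma$ | $i=1$, arbitrary | $i=1$, transitive | $i\in\{2,4\}$ | $i=3$ |
|---|---|---|---|---|
| cf | W[1]-c | W[1]-c | in P | in P |
| naive | NP-c for $k=3$ | NP-c for $k=3$ | in P | in P |
| adm, stb | NP-c for $k=4$ | $k!$ | in P | in P |
| com | NP-c for $k=4$ | $(2k)!$ | $2^k$ | in P |
| prf | $\Sigma_2^P$-c for $k=4$ | $k!$ | $2^k$ | $2^k$ |
| sem | $\Sigma_2^P$-c for $k=4$ | $(k!)^2$ † | $2^k$ | $2^k$ |
| stg | $\Sigma_2^P$-c for $k=6$ | $\Sigma_2^P$-c for $k=6$ | $2^k$ | $2^k$ |

*Table 2: Verification by number of claims. The last two columns hold with or without transitivity.*

## 5 Other Reductions

We now ask whether other ways of resolving preferences lead to further complexity patterns.

**Definition 5.** A *local reduction* is a map $r$ from $\{\mathit{up},\mathit{down},\mathit{both}\}$ to the four states. It changes the state of each comparable pair accordingly. Pairs without attacks, incomparable pairs and self-attacks are left unchanged.

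There are 64 local reductions, and they include Reductions 1–4. For arbitrary preferences, no new pattern occurs.

**Proposition 8.** *Let $r$ be a local reduction, and allow arbitrary asymmetric preferences. Verification under $r$ has the complexity given in Tables 1 and 2*

1. *for $i=3$, if $r$ never takes the value* none *and fixes* up *and* down*;*
2. *for $i\in\{2,4\}$, if $r$ never takes the value* none *but changes* up *or* down*;*
3. *in the first column, if $r$ takes the value* none*, where each condition on $k$ is replaced by $k\le7$.*

So unless P = NP, exactly three local reductions allow polynomial-time verification under complete semantics. They are the identity, Reduction 3, and Reduction 3 applied to the reversed preference relation.

## 6 Conclusion

We refined the classification of Bernreiter et al. by the number of claims and extended it to all local reductions. Under Reduction 1, transitivity has no effect on classical complexity. For admissibility-based semantics, however, it separates hardness with four claims from fixed-parameter tractability. The reason is that a conflict-free set orders its claims by their strongest arguments.

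Three questions remain open. We do not know whether SETH alone gives the exponent $2$ for semi-stable semantics. We have not classified the other conflict-deleting local reductions under transitive preferences. Finally, one could study the number of claims in inverse problems, where the preferences are unknown [Zaninotto et al., 2026].

## A Proofs

We assume that CNFs have at least one clause, and that no clause is empty or tautological. Assignments are identified with sets of literals.

### A.1 Proofs for Section 4

#### Proof of Proposition 5

*Conflict-free sets.* It suffices to choose one argument for each claim in $C$. This is an instance of Multicoloured Independent Set, which gives both upper bounds.

For hardness we reduce from $q$-Clique. It is W[1]-hard and, under ETH, has no $f(q)n^{o(q)}$ algorithm [Cygan et al., 2015]. For each vertex $v$ and each $j\le q$, take $a_{v,j}$ with claim $\alpha_j$ and $b_{v,j}$ with claim $\beta_j$. Every $a$-argument attacks every $b$-argument. Let $b_{u,l}\succ a_{v,j}$ iff either $l=j$ and $u=v$, or $l\ne j$ and $uv$ is an edge. This relation is transitive, as it has no chain of three arguments. The set of all $2q$ claims is a conflict-free claim-set iff there is a $q$-clique.

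*A normal form.* In SAT and in $\forall\exists$-SAT, we may assume that each clause is purely positive or purely negative. For this, replace $\bar x$ by a new existential variable $x'$ and add the clauses $x\lor x'$ and $\bar x\lor\bar x'$. We also add two unused variables to each quantifier block. Any model or counterexample can then be chosen to contain literals of both signs.

*Naive semantics.* Take the literals of $\varphi$ as arguments, with claims $+$ and $-$ according to sign. Take its clauses as arguments with a third claim. The defeats are $x\to\bar x$, and $\ell\to c$ for $\ell\in c$.

The graph $\mathit{wfp}$ is acyclic. Its paths of length greater than one lead from a positive literal to a negative clause, so Lemma 1 applies. The naive sets without clause arguments are exactly the models of $\varphi$. Hence $\{+,-\}$ is a naive claim-set iff $\varphi$ is satisfiable.

*Stage semantics.* We adapt the corresponding construction of Bernreiter et al. Let $\Phi=\forall Y\exists Z\,\varphi$. The arguments are:

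- the literals, with claims $Y^+,Y^-,Z^+,Z^-$ according to block and sign;
- an argument $g$ with claim $g$;
- with claim $\bot$: the clauses, an argument $d_\ell$ for each $Y$-literal $\ell$, and an argument $w$.

We take the defeats $x\to\bar x$, $\ell\to c$ for $\ell\in c$, and $\ell\to d_\ell$. In addition, every $Z$-literal defeats $g$ and $w$, and $g$ defeats all clauses. Every $\bot$-argument defeats every $\bot$-argument, including itself.

All pairs of $\mathit{wfp}$ start at literals. Its paths of length greater than one lead from a positive literal, through a negative literal, to a negative clause or some $d_{\bar y}$. Positive literals defeat none of these endpoints, so Lemma 1 applies.

The naive sets containing $g$ are the sets $E_\tau=\tau\cup\{g\}$, where $\tau$ is an assignment to $Y$. If $\tau$ extends to a model of $\varphi$, the range of this model contains that of $E_\tau$ and also $w$. So $E_\tau$ is not a stage extension.

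Conversely, let $E$ be conflict-free with a strictly larger range than $E_\tau$. It must defeat $d_\ell$ for each $\ell\in\tau$, so $\tau\subseteq E$. Since $E_\tau$ is naive, $g\notin E$. The literals of $E$ therefore defeat all clauses, and $\tau$ extends to a model. Thus $\{Y^+,Y^-,g\}$ is a stage claim-set iff $\Phi$ is false. ∎

#### Proof of Proposition 6

We use the block encoding of Cygan et al. [2016]. Fix $h\ge1$ and put $\ell=\lfloor\log_2\binom{2h}{h}\rfloor$. Split the $N$ variables of a $q$-CNF $\varphi$ into $\lceil N/\ell\rceil$ blocks of size at most $\ell$. For block $j$, take a new set $V_j$ of size $2h$ and a surjection from its $h$-subsets onto the assignments to the block. Let $V=\bigcup_j V_j$.

For each clause, consider all choices of $h$-subsets $T_j$, one for each block it meets, whose assignments falsify it. For each such choice, put $\bigcup_j(V_j\setminus T_j)$ into a family $\mathcal H$.

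A *solution* is a set $X\subseteq V$ that meets every $H\in\mathcal H$ and has at most $h$ elements in each $V_j$. Every solution extends to a *full* one, with exactly $h$ elements in each $V_j$. Hence a solution exists iff $\varphi$ is satisfiable.

For fixed $h$ and $q$, the instances below have polynomial size and $|V|+O(1)=(2h/\ell)N+O(1)$ claims. Since $2h/\ell\to1$ as $h\to\infty$, the lower bounds follow once the instances are shown to be correct.

*Preferred and semi-stable semantics.* Let $\succ$ be empty. For each $h$-subset $T\subseteq V_j$ and each $v\in T$, take $a_{T,v}$ with claim $v$ and $\mathit{att}(a_{T,v})=(V_j\setminus T)\cup\{\bot\}$. For $H\in\mathcal H$, take $c_H$ with claim $\bot$ and $\mathit{att}(c_H)=H\cup\{\bot\}$.

A non-empty admissible set $E$ consists of $a$-arguments and attacks every $c_H$. Moreover, $a_{T,v}\in E$ with $T\subseteq V_j$ implies $\mathit{cl}(E)\cap V_j\subseteq T$. So $\mathit{cl}(E)$ is a solution. Conversely, for a full solution $X$, the arguments $a_{X\cap V_j,v}$ form a non-empty stable extension. Hence, under either semantics, $\emptyset$ is a claim-set iff there is no solution.

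*Stage semantics.* Add an argument $g$ with a new claim, which attacks all previous arguments and has $\mathit{att}(g)=V$. Then add $w$ with claim $\bot$ and $\mathit{att}(w)=V\cup\{\bot\}$.

The range of $\{g\}$ misses only $w$. So $\{g\}$ is a stage extension iff no stable extension exists. A stable extension must attack $w$, so it contains an $a$-argument and excludes $g$. The stable extensions are therefore the same as before, and we verify the claim-set $\{\mathit{cl}(g)\}$.

*Complete semantics.* Take the following arguments:

- for $v\in V$, arguments $x_v,x'_v$ with claim $\alpha$, and $d_v,d'_v$ with claim $v$;
- for $H\in\mathcal H$, an argument $c_H$ with claim $\gamma$;
- for each $(h+1)$-subset $W$ of some $V_j$, an argument $e_W$ with claim $\eta$.

Let $\mathit{att}(x_v)=\mathit{att}(x'_v)=\{v,\gamma\}$ and $\mathit{att}(e_W)=W$. There are no other attacks. The preferences are $x_v\succ d_v$, $x'_v\succ d'_v$, and $x_v\succ c_H$ for $v\in H$. They are transitive.

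Under Reductions 2 and 4, the only defeater of $d_v$ is $x_v$, and the only defeater of $d'_v$ is $x'_v$. The defeaters of $c_H$ are the $x_v$ with $v\in H$. Furthermore, $d'_v$ defeats $x_v$, while $d_v$ and all $c_H$ defeat $x'_v$.

Let $E$ be complete with claim-set $\{\alpha\}$. By admissibility, $x_v\in E$ iff $x'_v\in E$. So $E$ contains some $x'_v$ and must defeat every $c_H$. Thus $X=\{v\mid x_v\in E\}$ meets every $H$. No $W$ is contained in $X$, since otherwise $E$ would defend $e_W$. Hence $X$ is a solution.

Conversely, let $X$ be a full solution and $E=\{x_v,x'_v\mid v\in X\}$. Then $E^+$ consists of all $c_H$ and the $d_v,d'_v$ with $v\in X$, so $E$ is admissible. Every argument outside $E$ is defeated by an $\alpha$-argument or by some $d_v$ or $d'_v$ with $v\notin X$. None of these lies in $E^+$, so $E$ is complete. ∎

#### Proof of Proposition 7

Encoding about $k\log k$ variables by a permutation is a familiar idea from slightly superexponential lower bounds [Lokshtanov et al., 2018]. We implement it by describing defeats, and check afterwards that Lemma 1 applies.

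*Nodes and routes.* Fix $p\ge1$ and $m\ge2$, and take disjoint sets $K_0,\dots,K_p$ of $m$ claims each. A *node of phase* $g\in\{1,\dots,p\}$ is a set $T\subseteq K_g\cup K_{g-1}$ with
$$|T\cap K_g|-|T\cap K_{g-1}|\in\{0,1\}.$$
Nodes of different phases are regarded as distinct. A node is *even* or *odd* according to its size. Put $\mathit{side}(T)=K_g$ for even $T$, and $\mathit{side}(T)=K_{g-1}$ for odd $T$. Write $T'<T$ if $T'$ has an earlier phase than $T$, or has the same phase and is a proper subset of $T$.

The following arguments *sit at* $T$: an argument $a_{T,v}$ with claim $v$ for each $v\in\mathit{side}(T)\setminus T$, and, if $T$ is even, an argument $s_T$ with claim $s$. We let $a_{T',v}$ defeat the arguments sitting at $T$ iff
$$v\in T\setminus\mathit{side}(T)\quad\text{and}\quad T'\not<T.$$
Within a phase, defeats join nodes of opposite parity. All other defeats so far lead from an odd node of a phase $g+1$ to an odd node of phase $g$.

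A *route* chooses, in each phase, a chain of nodes $T_0\subset\dots\subset T_{2m}$ with $|T_j|=j$. We write $T_j=\{v_1,\dots,v_j\}$ and note that $v_j\in\mathit{side}(T_{j-1})$.

**Claim.** *Fix a route, and let $b$ sit at $T$. Then $b$ has a defeater sitting on the route in the same phase iff $T$ is off the route.*

Suppose first that $T=T_j$. If $a_{T_l,v}$ has $v\in T_j$, then $l<j$, because $v\notin T_l$. So $T_l<T$, and there is no defeat.

Now let $T$ be off the route and $j=|T|$. Then $0<j<2m$. Put $O=\mathit{side}(T_{j-1})=\mathit{side}(T_{j+1})$. We have
$$T\setminus\mathit{side}(T)=T\cap O,\qquad |T\cap O|=|T_j\cap O|,\qquad T_{j+1}\cap O=T_j\cap O.$$
If there is some $v\in(T\cap O)\setminus T_j$, then $a_{T_{j+1},v}$ exists and defeats $b$. Otherwise $T\cap O=T_j\cap O$, so $v_j\in T$. As $T\ne T_j$, we get $T_{j-1}\not\subseteq T$, and $a_{T_{j-1},v_j}$ defeats $b$. This proves the claim.

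*Encoding assignments.* For each phase $g$ and $1\le j\le m$, take a block $(g,j)$ of $\lfloor2\log_2(m-j+1)\rfloor$ variables. In total there are at least $p(2\log_2m!-m)$ variables.

A *step* of block $(g,j)$ is a pair $T\subset T'$ of nodes of phase $g$ with sizes $2j-2$ and $2j$. Each such $T$ begins $(m-j+1)^2$ steps. Label these with assignments to the block so that every assignment occurs. Then every assignment to all variables is carried by the steps of some route.

We add three kinds of arguments. From now on, the claim of an argument is its letter without indices.

- For each even node $T$, the argument $\bar s_T$ is defeated by $s_T$.
- For each step, the argument $r_{T,T'}$ is defeated by $\bar s_T$ and $\bar s_{T'}$.
- For distinct even nodes $T,T'$ of equal phase and size, $e_{T,T'}$ is defeated by $\bar s_T$ and $\bar s_{T'}$.

We will use two facts.

**(a)** An admissible set containing $r_{T,T'}$ contains $s_T$ and $s_{T'}$. Call a set *consistent* if it contains at most one $s_T$ for each phase and size. A consistent admissible set thus contains at most one $r$-argument per block. An admissible set that defeats all $e$-arguments is consistent. So is a complete extension without $e$-arguments, because $s_T$ and $s_{T'}$ together defend $e_{T,T'}$.

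**(b)** Let $p=1$ and fix a route. Label the arguments sitting on it in, and those sitting off it out. By the claim, this extends to a complete labelling, without undec, of all arguments introduced so far. All $e$-arguments are out, and the $r$-arguments labelled in are the steps of the route.

*Item 1.* Let $p=1$, and let $\varphi$ be a CNF over the encoded variables. For each clause $\kappa$, add an argument $c_\kappa$, defeated by the $r$-arguments whose assignment satisfies $\kappa$. Add $t$, defeated by all $c$- and $e$-arguments. Pad all claims except $t$, and let $C$ be the set of all claims.

If $\varphi$ is satisfiable, (b) gives a stable extension containing $t$. So $C$ is a claim-set under all four semantics. Conversely, an admissible set containing $t$ is consistent and defeats every $c_\kappa$. By (a), its $r$-arguments give a partial assignment satisfying $\varphi$.

*Item 2.* Use the same construction with arbitrary $p$, but let only the $c$-arguments defeat $t$. Pad all claims except $t$ and $e$, and let $C$ contain all claims except $e$. By (a), a complete extension with claim-set $C$ again yields a satisfying assignment.

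Conversely, take a route carrying a model of $\varphi$. Label the arguments sitting at nodes as follows.

| | on the route | off the route |
|---|---|---|
| even | in | undec |
| odd | undec | out |

We check the four cases using the claim. Recall that defeats between phases involve only odd nodes.

- At an even node on the route, all defeaters are odd and off the route, hence out.
- At an even node off the route, all defeaters are odd, hence not in. One of them is on the route, hence undec.
- At an odd node off the route, some defeater is even and on the route, hence in.
- At an odd node on the route, no defeater is in. Let $g$ be the phase and choose $u\in K_g\setminus\{v_1\}$. Then $a_{\{u,v_{2m}\},v_1}$ is a defeater, since the node contains $v_1$ but not $v_{2m}$. This defeater is even and off the route, hence undec.

Propagate the labels to the remaining arguments. Then $\bar s_T$ is out on the route and undec off it, so all $e$-arguments are undec. The steps of the route are in, all $c_\kappa$ are out, and $t$ is in. With the padding, this is a complete extension with claim-set $C$.

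*Item 3.* Let $p=1$ and $\Phi=\forall Y\exists Z\,\varphi$ with $|Y|=|Z|$. An encoded assignment can be read either on $Y$ or on $Z$. In place of the $c_\kappa$ and $t$, add the following arguments.

- For each block $j$, an argument $u_j$ defeated by all $r$-arguments of that block.
- Arguments $\mu$ and $\nu$, which defeat each other and are defeated by all $e$- and $u$-arguments.
- An argument $\bar\mu$ defeated by $\mu$, and an argument $\bar\nu$ defeated by $\nu$.
- For each clause $\kappa$, an argument $y_\kappa$ defeated by $\bar\mu$ and by the $r$-arguments that satisfy $\kappa$ when read on $Y$.
- For each clause $\kappa$, an argument $\bar z_\kappa$ defeated by the $r$-arguments that satisfy $\kappa$ when read on $Z$, and an argument $z_\kappa$ defeated by $\bar z_\kappa$ and $\bar\nu$.
- Arguments $w_\kappa$ defeated by $y_\kappa$ and $z_\kappa$, and an argument $w_*$ defeated by $\nu$. Every $w$-argument also defeats every $w$-argument, including itself.

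Pad all claims except $\mu$, and let $C$ be the set of all claims. We ignore the padding below, and show that some semi-stable extension contains $\mu$ iff $\Phi$ is false.

Let $E$ be complete. If $E$ contains neither $\mu$ nor $\nu$, it contains no $y_\kappa$ or $z_\kappa$. Its range then contains no $w$-argument.

Otherwise $E$ defeats all $e$- and $u$-arguments. By (a), it contains exactly one $r$-argument per block and one $s_T$ per even size. To defeat the $e$-arguments, it must contain $\bar s_{T'}$ for every other even node $T'$. So it defeats all other $r$-arguments, and it encodes an assignment $\tau$. The $w$-arguments in its range are exactly:

- if $\mu\in E$, the $w_\kappa$ such that $\tau$, read on $Y$, does not satisfy $\kappa$;
- if $\nu\in E$, the argument $w_*$ and the $w_\kappa$ such that $\tau$, read on $Z$, satisfies $\kappa$.

By (b), every $\tau$ is encoded by complete extensions $E^\mu_\tau\ni\mu$ and $E^\nu_\tau\ni\nu$ whose ranges contain all arguments with a claim other than $w$.

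Suppose that $\Phi$ is true, and let a complete extension $E\ni\mu$ encode $\tau$. Choose $\tau'$ on $Z$ that satisfies all clauses not satisfied by $\tau$. Then $E^\nu_{\tau'}$ has a strictly larger range than $E$, so $E$ is not semi-stable.

Suppose that $\Phi$ is false, with counterexample $\tau$. Take a semi-stable extension $E$ whose range contains that of $E^\mu_\tau$. Then $\nu\notin E$, since otherwise $E$ would encode an assignment extending $\tau$ to a model. If $\mu\in E$, we are done. If not, the range of $E$ contains no $w$-argument. The two ranges are then equal, and $E^\mu_\tau$ is semi-stable itself.

*Transitivity.* We check Lemma 1 before padding. A pair of $\mathit{wfp}$ that starts at $a_{T',v}$ ends at a node $T>T'$. Every other pair of $\mathit{wfp}$ follows one of these arrows between claims:
$$s\to\bar s,\quad \bar s\to e,\quad \bar s\to r,\quad r\to c,\quad r\to u,\quad r\to y\to w,\quad r\to\bar z\to z\to w.$$
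So $\mathit{wfp}$ is acyclic. A path from $a_{T',v}$ to an argument sitting at $T$ implies $T'<T$, which excludes a defeat. Arguments with claims $s,\bar s,r,y,\bar z,z$ defeat only along the displayed arrows, and no arrow has the same endpoints as a longer path. No other argument starts a path. Hence Lemma 1 applies in all three items.

*Running time.* Fix $p$ and the clause width. To encode $N$ variables, choose the least $m\ge2$ with $p(2\log_2m!-m)\ge N$. Then $2pm\log_2m=(1+o(1))N$. The instance can be built in time $2^{O(m)}N^{O(1)}=2^{o(N)}$, and it has $k=(p+1)m+O(1)$ claims. An $O^*((k!)^\lambda)$ algorithm would therefore decide the formula in time
$$2^{\left(\lambda\frac{p+1}{2p}+o(1)\right)N}.$$
In item 1, $p=1$ and $\lambda<1$, which contradicts SETH. In item 2, given $\lambda<2$, choose $p$ with $\lambda(p+1)<2p$ to contradict SETH. In item 3, $p=1$, $\lambda<2$ and $|Y|=|Z|=N$, which contradicts $\forall\exists$-SETH. ∎

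### A.2 Proofs for Section 5

#### Proof of Proposition 8

Reversing $\succ$ exchanges the states *up* and *down*. We use this symmetry below.

*Items 1 and 2.* Here $r$ preserves conflicts, which is all that Lemma 3 and Propositions 2 and 3 use about Reductions 2–4. As in [Bernreiter et al., 2022], it suffices to test $B_C$ for $\mathit{cf}$, $\mathit{naive}$ and $\mathit{stg}$, and $\mathit{core}(B_C)$ for $\mathit{adm}$, $\mathit{stb}$, $\mathit{prf}$ and $\mathit{sem}$. This gives the bounds P and coNP.

In item 1, every defeat is an attack. So $E^+$ equals the first set on the right of (1). The claim-set $C$ then determines a single candidate for a complete extension, and verification is in P.

The instances for $\mathit{prf}$, $\mathit{sem}$ and $\mathit{stg}$ in Proposition 6 have no preferences, so they work for every $r$. In item 2 we may assume $r(\mathit{up})\in\{\mathit{down},\mathit{both}\}$. All comparable pairs in the instance for complete semantics are in state *up*, so $r$ acts on it as Reduction 2 or 4. Taking $h=1$ and $q=3$ in these instances gives coNP- and NP-hardness.

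*Item 3.* The upper bounds hold for all CAFs. If $r$ maps *up* or *down* to *none*, we may assume that it is *up*. In the instances of Propositions 4 and 5, all comparable pairs are in state *up* or *none*. So $r$ acts on them as Reduction 1.

It remains to treat $r(\mathit{both})=\mathit{none}$. We can then realize any set of mutual defeats between the arguments of two different claims. To do so, let the two classes attack each other completely and make the unwanted pairs comparable.

For $\mathit{cf}$ and $\mathit{naive}$, make all defeats in the proof of Proposition 5 mutual. This leaves the conflict-free sets unchanged.

For $\mathit{stg}$, add the converse of every defeat that starts at a literal. The correctness proof remains valid: the range of $E_\tau$ now contains all literals, but so does the range of a model. Moreover, every conflict-free set is now admissible. The same instance therefore works for $\mathit{sem}$.

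For the other four semantics we adapt the standard translation [Dvořák and Dunne, 2018]. Given $\Phi=\forall Y\exists Z\,\varphi$ in the above normal form, take the literals with their four claims. Take the clauses with claim $\bot$, and arguments $t,\bar t$ with their own claims. The defeats are as follows.

- We have $x\leftrightarrow\bar x$, and $\ell\leftrightarrow c$ for $\ell\in c$.
- Every clause defeats $t$ and every clause, including itself.
- The argument $t$ defeats $\bar t$, and $\bar t$ defeats itself and all $Z$-literals.

The first group is realized as described, and the other defeats depend only on the claim of the defeater.

There are two kinds of admissible sets. The first are the consistent sets of $Y$-literals. The second consist of $t$ and a consistent set of literals satisfying $\varphi$. Hence $\{Y^+,Y^-\}$ is a preferred claim-set iff $\Phi$ is false. Finally, a model together with $t$ is stable. So for $Y=\emptyset$, the set $\{Z^+,Z^-,t\}$ is an admissible, complete or stable claim-set iff $\varphi$ is satisfiable. ∎
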